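# A Short Proof of Robust Sparse Recovery Under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robust compressed sensing handles errors in the sensing matrix by adding a covariance penalty to the $\ell_0$ norm. Liu gave a number of Gaussian measurements at which the $\ell_1$ relaxation solves this problem. His argument quotes the Kashin–Garnaev–Gluskin inequality, which contains all of its difficulty. This paper proves both the recovery theorem and that inequality from a union bound over finitely many integer vectors and one variance calculation. No net, restricted isometry, singular value estimate or empirical process is needed. Recovery is unique and uniform, with explicit constants and exponentially small failure probability. We also repair a moment identity in the original argument. Liu's condition holds as printed for Gaussian, uniform and deterministic errors, and a counterexample shows that it must be modified for arbitrary errors.

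## I. Introduction

Compressed sensing reconstructs a sparse vector in $\mathbb R^N$ from $M<N$ linear measurements. In practice, the sampling device and the dictionary are known only approximately. Liu [1] accounts for this with a penalty built from the second moments of the error. His main theorem says when the resulting robust $\ell_0$ (RL0) problem is solved by its convex relaxation (CR-L1). The proof is a short reduction to the inequality of Kashin [2] and Garnaev and Gluskin [3], which compares the $\ell_1$ and $\ell_2$ norms on a random null space. Reductions of this kind appear earlier in [4]–[6].

Several proofs of that inequality are available. The proof in [7] builds a net in each sparse coordinate subspace, extends concentration from the net to the subspace, and reaches the null space through the restricted isometry property. The route in [8], [9] combines Gordon's theorem with a Gaussian width estimate. The arguments in [10], [11] use symmetrization and contraction. Closest to this paper are Oliveira [12, Lemma 5.1] and Lecué and Mendelson [13, Lemma 2.7]. They first bound the matrix from below on *all* sparse vectors, by a PAC-Bayesian argument and by VC theory respectively. They then transfer that bound to other vectors by Maurey's random sampling [14]. Each of these routes has a separate stage that controls a random process over an infinite set.

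This paper removes that stage. Suitably scaled, Maurey's sample is an integer vector from a fixed finite set, so the lower bound is needed only on that set, where a union bound supplies it. The sampling and its second moment calculation are those of [12], [13]. Counting the possible samples is a classical way to bound covering numbers, used for example in [8]. Our contribution is to combine the two, so that the estimate over all sparse vectors is never needed.

Section II describes the signal model, and Section III states the optimization problems and Liu's condition. Section IV contains the theorem and its complete proof. Section V examines the uncertainty constant, and Section VI concludes.

## II. Sparse Signal Model

As in [1], the nominal sampling matrix $\bar\Phi$ and dictionary $\bar\Psi$ carry errors $E_1$ and $E_2$. The sensing matrix is $\bar A+E\in\mathbb R^{M\times N}$, where

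$$
\bar A=\bar\Phi\bar\Psi,\qquad E=\bar\Phi E_2+E_1\bar\Psi+E_1E_2. \tag{1}
$$

Assume that $E$ has finite second moments. With the nominal matrices held fixed, put

$$
P=\mathbb E(E^TE),\qquad L=\|P\|_2^{1/2},\qquad C_2=\mathbb E\|E\|_2. \tag{2}
$$

The matrix norm is the spectral norm. Throughout, $1\le M<N$, the entries of $\bar A$ are independent standard Gaussian variables, and there is no additive noise. This is the setting of the proof in [1]. Logarithms are natural, and $e_1,\dots,e_N$ is the standard basis.

## III. Optimization Model for Robust Recovery

### A. The two problems

For $\lambda_2\ge0$, the RL0 problem is

$$
\min_\theta\ \|\theta\|_0+\lambda_2\sqrt{\theta^TP\theta}\quad\text{s.t.}\quad y=\bar A\theta, \tag{3}
$$

and the CR-L1 problem is

$$
\min_\theta\ F(\theta):=\|\theta\|_1+\lambda_2\sqrt{\theta^TP\theta}\quad\text{s.t.}\quad y=\bar A\theta. \tag{4}
$$

Let $\alpha$ solve (3). As in Liu's proof, $K$ denotes a bound on the number of nonzero entries of $\alpha$. Theorem 1 of [1] asserts that, with high probability, $\alpha$ also solves (4) when

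$$
M\ge\frac{(2\sqrt K+\lambda_2C_2)^2}{C_1^2}\log N, \tag{5}
$$

where $C_1>0$ does not depend on the dimensions.

Both $\alpha$ and $P$ may depend on $\bar A$. We therefore need one event on which all signals and all penalties are handled together. The short dual certificate proofs for a signal fixed in advance, such as [15], do not provide this.

### B. The uncertainty constant

Equation (34) of [1] identifies $\sqrt{\theta^TP\theta}=(\mathbb E\|E\theta\|_2^2)^{1/2}$ with $\mathbb E\|E\theta\|_2$. These differ in general, and the Lipschitz constant of $\sqrt{\theta^TP\theta}$ is $L$.

We prove the theorem with $L$, for every error distribution. Whenever Liu's identity holds, $L\le C_2$, so his statement follows. Section V derives (5) without the identity for the error distributions proposed in [1], and shows that (5) is insufficient for arbitrary ones.

## IV. Solution by Convex Relaxation

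**Theorem 1 (sufficient condition).** *With probability at least $1-2e^{-M/10}$ over $\bar A$, the following holds simultaneously for all $K\ge1$, all $\lambda_2\ge0$ and all positive semidefinite $P$. If*

$$
M\ge200\,(2\sqrt K+\lambda_2L)^2\log\frac{60N}{M}, \tag{6}
$$

*then every $\alpha$ with $\|\alpha\|_0\le K$ is the unique solution of (4) with $y=\bar A\alpha$. In particular, any solution of (3) with at most $K$ nonzero entries is the unique solution of (4). Condition (6) holds whenever*

$$
M\ge200\,(2\sqrt K+\lambda_2L)^2\log N. \tag{7}
$$

*Proof:* Set

$$
s=2\sqrt K+\lambda_2L,\qquad k=\left\lfloor\frac{M}{20\log(60N/M)}\right\rfloor .
$$

The integer $k$ depends only on $M$ and $N$, and $k\le N$. Since $s\ge2$, condition (6) gives $k\ge\lfloor10s^2\rfloor>9s^2$. In particular, we may assume $k\ge1$.

*1) Reduction to the null space.* This step is the one in [1]. Let $S$ be the support of $\alpha$. The triangle and Cauchy–Schwarz inequalities give

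$$
F(\alpha+v)-F(\alpha)\ \ge\ \|v\|_1-2\|v_S\|_1-\lambda_2\|P^{1/2}v\|_2\ \ge\ \|v\|_1-s\|v\|_2 .
$$

The feasible points are $\alpha+v$ with $v\in\ker\bar A$. As $s<\sqrt k/3$, it suffices to show that

$$
\|v\|_1\ge\frac{\sqrt k}{3}\,\|v\|_2\qquad\text{for all }v\in\ker\bar A. \tag{8}
$$

*2) Finitely many inequalities imply (8).* Let $\mathcal Z$ be the set of all sums of $k$ vectors from $\{\pm e_1,\dots,\pm e_N\}$, with repetition allowed. Fix any matrix $\bar A$ such that

$$
\|\bar Ae_j\|_2^2\le\frac{9M}{4}\quad(1\le j\le N),\qquad
\|\bar Az\|_2^2\ge\frac M4\|z\|_2^2\quad(z\in\mathcal Z). \tag{9}
$$

Take a nonzero $v\in\ker\bar A$, scaled so that $\|v\|_1=k$. Draw $X_1,\dots,X_k$ independently, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|/k$. Their sum $Z$ lies in $\mathcal Z$ and has mean $v$. The vectors $\bar AX_i$ are independent and have mean $\bar Av/k=0$, so their variances add. By Jensen's inequality and (9),

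$$
\frac M4\|v\|_2^2\ \le\ \frac M4\,\mathbb E\|Z\|_2^2\ \le\ \mathbb E\|\bar AZ\|_2^2\ =\ \sum_{i=1}^k\mathbb E\|\bar AX_i\|_2^2\ \le\ \frac{9Mk}{4}. \tag{10}
$$

Thus $\|v\|_2\le3\sqrt k=3\|v\|_1/\sqrt k$, which is (8).

*3) A Gaussian matrix satisfies (9).* For fixed $u\ne0$, the ratio $Q=\|\bar Au\|_2^2/\|u\|_2^2$ is a sum of $M$ independent squared standard Gaussians. Hence $\mathbb Ee^{tQ}=(1-2t)^{-M/2}$ for $t<1/2$. Markov's inequality, with $t=-1/2$ and $t=1/4$, gives the usual tail bounds

$$
\Pr\{Q<M/4\}\le e^{M/8}2^{-M/2}\le e^{-M/5},\qquad
\Pr\{Q>9M/4\}\le e^{-9M/16}2^{M/2}\le e^{-M/5}.
$$

Both $N$ and $|\mathcal Z|$ are at most the number of multisets of size $k$ drawn from $2N$ symbols. That number is

$$
\binom{2N+k-1}{k}\le\frac{(3N)^k}{k!}=\Big(\frac{60N}{M}\Big)^k\,\frac{(M/20)^k}{k!}\le e^{M/20}\,e^{M/20},
$$

by the choice of $k$ and the inequality $x^k/k!\le e^x$. So (9) fails with probability at most $2e^{M/10}e^{-M/5}=2e^{-M/10}$. The event (9) does not involve $\alpha$, $K$, $\lambda_2$ or $P$, so it serves for all of them at once.

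Finally, (7) forces $M\ge800\log2>60$. Then $\log(60N/M)\le\log N$, and (6) follows. ∎

Inequality (8) is the Kashin–Garnaev–Gluskin bound with its optimal order $\sqrt{M/\log(eN/M)}$, so the shorter argument loses no logarithmic factor. Taking $\lambda_2=0$ gives uniform recovery by basis pursuit. The numerical constants have not been optimized.

Step 1 uses only the Lipschitz constant of the penalty. One may therefore take the other side of Liu's identity, $\mathbb E\|E\theta\|_2$, as the penalty in (3) and (4). This function is $C_2$-Lipschitz. With that penalty, (5) is sufficient for every error distribution, with $C_1=1/15$.

## V. Error Distributions

This section is not used in the proof of Theorem 1. It determines when $C_2$ can replace $L$ for the penalty $\sqrt{\theta^TP\theta}$.

### A. Gaussian, uniform and deterministic errors

In [1], the sampling error is modelled as Gaussian or deterministic, and the dictionary error as Gaussian, uniform or deterministic.

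**Proposition 1 (Liu's condition as printed).** *Let $E_1$ and $E_2$ be independent. Suppose each is an affine function, possibly constant, of finitely many independent Gaussian or uniform variables. Then $L\le3C_2$. Consequently, (5) with $C_1=1/43$ implies the conclusion of Theorem 1.*

*Proof:* Consider first a scalar $w=c+\sum_i\xi_i$, where the $\xi_i$ are independent, centered, and Gaussian or uniform. They are symmetric and satisfy $\mathbb E\xi_i^4\le3(\mathbb E\xi_i^2)^2$. With $V=\sum_i\mathbb E\xi_i^2$, expansion gives

$$
\mathbb Ew^4\le c^4+6c^2V+3V^2\le3(\mathbb Ew^2)^2 .
$$

If every coordinate of a vector $w$ has this form, Cauchy–Schwarz gives $\mathbb E(w_i^2w_j^2)\le3\,\mathbb Ew_i^2\,\mathbb Ew_j^2$. Summing over $i$ and $j$,

$$
\mathbb E\|w\|_2^4\le3\,(\mathbb E\|w\|_2^2)^2. \tag{11}
$$

Fix a unit vector $\theta$, put $R=\|E\theta\|_2$, and let $\mathbb E_i$ denote expectation over $E_i$. By (1), $E\theta$ is affine in each error when the other is fixed. Applying (11), Minkowski's inequality, and (11) again, we get

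$$
\mathbb ER^4\le3\,\mathbb E_2\big[(\mathbb E_1R^2)^2\big]\le3\Big(\mathbb E_1\big[(\mathbb E_2R^4)^{1/2}\big]\Big)^2\le9\,(\mathbb ER^2)^2 .
$$

Hölder's inequality gives $(\mathbb ER^2)^3\le(\mathbb ER)^2\,\mathbb ER^4$. Hence

$$
\theta^TP\theta=\mathbb ER^2\le9(\mathbb ER)^2\le9C_2^2,
$$

so $L\le3C_2$. Since $43^2\ge9\cdot200$, condition (5) implies (7). ∎

Correlation between $E_1$ and $E_2$ can be allowed when their joint law is log-concave, for example jointly Gaussian. By [16], there is an absolute constant $b$ such that $\mathbb Eq^4\le b(\mathbb Eq^2)^2$ for every real polynomial $q$ of degree at most two in a log-concave random vector. Apply this to the coordinates of $E\theta$. The same Cauchy–Schwarz and Hölder steps give $L\le\sqrt b\,C_2$, so (5) again suffices with an absolute $C_1$.

### B. Impulsive errors

Rare large errors can keep $C_2$ bounded while $L$ grows.

**Proposition 2 (failure for arbitrary errors).** *Let $2\le M<N$, $\lambda_2=1$ and $\varepsilon>0$. There are an error matrix with i.i.d. centered entries and $C_2\le1$, and a vector $\alpha$ with $\|\alpha\|_0=1$, with the following property. With probability at least $1-\varepsilon$, for $y=\bar A\alpha$, the vector $\alpha$ is the unique solution of (3) and does not solve (4).*

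*Proof:* Take $\bar\Psi=I$ and $E_2=0$, so that $E=E_1$. For $t\ge1$, put $p=1/(MN^2t^2)$. Let each entry of $E$ take the values $\pm t/\sqrt{Mp}$ with probability $p/2$ each, and be zero otherwise. Then

$$
P=t^2I,\qquad C_2\le\sum_{i,j}\mathbb E|E_{ij}|=Nt\sqrt{Mp}=1 .
$$

Let $\alpha=e_1/t$, whose cost in (3) is $2$. Almost surely, every two columns of $\bar A$ are linearly independent. Every other feasible vector then has at least two nonzero entries, and so has cost greater than $2$.

Let $w$ be the orthogonal projection of $e_1$ onto the row space of $\bar A$. Then $w/t$ is feasible. Almost surely, the last $N-1$ columns span $\mathbb R^M$, so some null vector has a nonzero first coordinate. Thus $e_1$ is outside the row space, and $\|w\|_2<1$. Now

$$
F(w/t)\le\sqrt N/t+\|w\|_2,\qquad F(\alpha)>1 .
$$

Since $w$ does not depend on $t$, the probability that $F(w/t)<F(\alpha)$ tends to one as $t\to\infty$. ∎

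In this example, (5) holds as soon as $M\ge9C_1^{-2}\log N$, which is compatible with $M<N$ for large $N$. Hence no absolute constant $C_1$ makes (5) sufficient for all error distributions.

## VI. Conclusion

The recovery theorem for CR-L1 follows from the finite list of inequalities (9). A union bound verifies the list for a Gaussian matrix, and the single calculation (10) extends it to the whole null space. With the constant $L=\|P\|_2^{1/2}$, the theorem holds for every error distribution with finite second moments. With Liu's constant $C_2$, it holds for the Gaussian, uniform and deterministic errors of Section V-A, and it can fail for impulsive errors.
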